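# The Hermite test with arbitrarily many moments: a chi-square–Landau law and polynomial sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hermite test statistic for normality is known to be close to its $\chi^2(d)$ limit when the sample size $n$ is exponentially large in the highest moment order $d$. We ask what the test does when it is not. We show that, uniformly over all $d\ge1$, the null law is approximately that of a chi-square variable with fewer degrees of freedom plus an independent multiple of a Landau variable. The worst-case Kolmogorov error is of exact order $(\log n)^{-1/2}$, and the fluctuations change from Gaussian to 1-stable at $d\asymp\log^3n$. With the resulting critical values, the test is consistent against every alternative if and only if $d\to\infty$ and $n/\sqrt{d\log d}\to\infty$. We also find the local power and treat estimated mean and variance.

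## 1. Introduction

Comparing empirical and Gaussian moments is one of the oldest ways to test normality. When the moments are orthogonalised by Hermite polynomials, the sum of the first $d$ squared discrepancies has a $\chi^2(d)$ limit. This is the Hermite test studied by Bontemps and Meddahi [6].

Basse-O'Connor and Kramer-Bang [2] quantified the cost of a large $d$. They bounded the error of the Gaussian approximation to the vector of moments by $Cd^{3/4}8^{d/2}n^{-1/2}$. They also proved a lower bound with the same exponential factor, valid when $n$ is large in terms of $d$. Dependent data are treated in [3]. These results justify the test only when $d=O(\log n)$.

The statistic is defined for every $d$, however. What is its law outside that range, and is it still a useful test there? We answer both questions. Theorem 2.1 gives one explicit approximation to the null law, with no restriction on $d$. Theorem 2.4 shows that the correctly calibrated test needs little more than $\sqrt{d\log d}$ observations to be consistent. The exponential cost thus comes from using $\chi^2(d)$ critical values.

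Quadratic statistics with a growing number of terms are usually asymptotically normal; see [12], and [13] for smooth tests in the Legendre basis. Normality tests with a fixed kernel have weighted chi-square limits; see [9] for recent work. Berry–Esseen bounds for balls and convex sets [8, 15, 16] lead here to a comparison with $\chi^2(d)$, which by Corollary 2.3 fails soon after $d=\frac12\log n$. To our knowledge, the null law beyond that point has not been studied.

Several of the mechanisms below have precedents. Stable limits for sums whose terms depend on a growing parameter appear in [4]. Haberman [11] showed that small cell probabilities can bias Pearson's statistic, and an analogous effect appears in Theorem 2.5. The Landau law is also used to calibrate the harmonic mean $p$-value [17].

### 1.1. Gaussian approximation vs. calibration of the test

Let $\gamma$ be the standard normal law, with density $\phi$ and distribution function $\Phi$. Let $h_q=H_q/\sqrt{q!}$ be the orthonormal Hermite polynomials, and put $\mathbf h=(h_1,\dots,h_d)^\top$. Under the null hypothesis, $G_1,\dots,G_n$ are i.i.d. with law $\gamma$. The test statistic is
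$$R_{n,d}:=\|\mathbf S_n\|^2,\qquad\text{where}\quad \mathbf S_n:=\frac1{\sqrt n}\sum_{k=1}^n\mathbf h(G_k).$$
By [2, Sec. 2.1],
$$d_{\mathcal K}(R_{n,d},\chi^2(d))\le 90\,d^{3/4}8^{d/2}n^{-1/2},\tag{1.1}$$
where $d_{\mathcal K}(X,Y):=\sup_x|\mathbb P(X\le x)-\mathbb P(Y\le x)|$.

The following picture guides the proofs. The total variance $d$ of $\mathbf h(G_1)$ is spread over $|x|\le2\sqrt d$ according to a semicircle, but the sample only reaches $|x|\approx\sqrt{2\log n}$. The part of the semicircle that the sample covers gives a chi-square variable. The few most extreme observations add a heavy-tailed term, and the rest of the variance is not seen.

Section 2 states the results. Section 3 collects the tools, mainly from the Gaussian unitary ensemble (GUE), and Section 4 contains the proofs.

## 2. Main Result

Let $p(x):=\mathbb P(|G_1|>|x|)$, and for $n\ge2$ define $L>0$ by $p(L)=1/n$. Put
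$$s_d(x):=\frac{\sqrt{(4d-x^2)_+}}{2\pi},\qquad \nu:=\int_{-L}^Ls_d(x)\,dx,\qquad \beta:=\frac{2s_d(L)}{L}.$$
Let $(\Pi_j)$ be a unit-rate Poisson process on $(0,\infty)$, and let
$$\Lambda:=\lim_{m\to\infty}\Big(\sum_{\Pi_j<m}\Pi_j^{-1}-\log m\Big).$$
Up to a shift, $\Lambda$ has Landau's totally skewed 1-stable law. With $\gamma_E$ denoting Euler's constant,
$$\mathbb Ee^{it\Lambda}=\exp\big(-\tfrac\pi2|t|-it\log|t|+i(1-\gamma_E)t\big).$$
Finally, let $\chi^2(\nu)$ be a gamma variable with shape $\nu/2$ and scale $2$, independent of $\Lambda$, and set
$$W_{n,d}:=\chi^2(\nu)+\beta\Lambda .$$

**Theorem 2.1.** *There are absolute constants $c,C>0$ and $n_0$ such that the following statements hold.*

*Upper bound: for all $n\ge2$ and all $d\ge1$,*
$$d_{\mathcal K}(R_{n,d},W_{n,d})\le C(\log n)^{-1/2}.$$

*Lower bound: for $n\ge n_0$ and $d=\lfloor L^2/4\rfloor$,*
$$d_{\mathcal K}(R_{n,d},W_{n,d})\ge c(\log n)^{-1/2}.$$

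**Remark 2.2.** (I) If $4d\le L^2$, then $W_{n,d}=\chi^2(d)$. If $d/\log n\to\infty$, then
$$\nu\sim\tfrac2\pi\sqrt{2d\log n},\qquad \beta\sim\tfrac1\pi\sqrt{2d/\log n}.$$
In that case $R_{n,d}$ is typically of smaller order than its mean $d$.

(II) The lower bound concerns the approximation $W_{n,d}$ and does not exclude finer expansions. We have not optimised $C$, and we make no claim about accuracy in small samples.

### 2.1. The regimes of the null law

In the rest of this section, $n\to\infty$ and $d=d_n$.

**Corollary 2.3.** *Assume that $d\to\infty$.*

*(a) We have $d_{\mathcal K}(R_{n,d},\chi^2(d))\to0$ if and only if $(2d-\log n)_+=o(\log^{2/3}n)$.*

*(b) If $d/\log^3n\to\kappa\in[0,\infty)$, then, with $Z\sim\gamma$ independent of $\Lambda$,*
$$\frac{R_{n,d}-\nu}{\sqrt{2\nu}}\xrightarrow{\mathscr D}Z+\Big(\frac{\kappa}{8\pi^2}\Big)^{1/4}\Lambda .$$

*(c) If $d/\log^3n\to\infty$, then*
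$$\frac{R_{n,d}-\nu}{\beta}=\frac1n\sum_{k=1}^n\frac1{p(G_k)}-\log n+o_{\mathbb P}(1)\xrightarrow{\mathscr D}\Lambda .$$

In case (c), the Hermite test is therefore equivalent under the null to the harmonic mean test of the individual $p$-values.

### 2.2. Power of the calibrated test

Fix $\alpha\in(0,1)$, and let $w$ be the $(1-\alpha)$-quantile of $W_{n,d}$. The *calibrated test* rejects when $R_{n,d}>w$. By Theorem 2.1, its level is $\alpha+O((\log n)^{-1/2})$, uniformly in $d$.

**Theorem 2.4.** *The power of the calibrated test tends to one for i.i.d. data from every fixed law $P\ne\gamma$ if and only if*
$$d\to\infty\qquad\text{and}\qquad d\log n=o(n^2).$$

No moments of $P$ are assumed. Given $d\to\infty$, the second condition is equivalent to $n/\sqrt{d\log d}\to\infty$.

For local alternatives, fix $B\ge1$. Let $\mathcal G$ be the set of measurable $g$ with $|g|\le\mathbf 1_{[-B,B]}$ and $\int g\,d\gamma=0$. Write $\mathbb P_g$ for i.i.d. sampling from $(1+g)\,d\gamma$, and put
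$$\boldsymbol\theta:=\int\mathbf hg\,d\gamma,\qquad \Delta(g):=n\|\boldsymbol\theta\|^2+\frac{\sqrt d}{\pi}\int g(x)\,dx .$$

**Theorem 2.5.** *If $d\to\infty$, then*
$$\sup_{g\in\mathcal G}\big|\mathbb P_g(R_{n,d}>w)-\mathbb P(W_{n,d}+\Delta(g)>w)\big|\to0 .$$

The first term of $\Delta(g)$ is the usual non-centrality parameter. The second can be negative.

Theorem 2.5 determines the best rate that the test can attain against smooth alternatives, and a polynomial number of moments attains it. For an integer $j\ge1$, let $\mathcal G_j(r)$ consist of the $g\in\mathcal G\cap C^j(\mathbb R)$ with $\|g^{(j)}\|_\infty\le1$ and $\|g\|_{L^2(\gamma)}\ge r$. Put
$$r_n^*:=(n\sqrt{\log n})^{-j/(2j+1)}.$$

**Corollary 2.6.** *(a) If $r_n/r_n^*\to\infty$ and $d=\lceil(n\sqrt{\log n})^{2/(2j+1)}\rceil$, then the power tends to one uniformly over $\mathcal G_j(r_n)$.*

*(b) If $r_n>0$ and $r_n/r_n^*\to0$, then there are $g_n\in\mathcal G_j(r_n)$, for large $n$, against which the power tends to $\alpha$ for every choice of $d\to\infty$.*

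The rate $r_n^*$ is slower than Ingster's minimax testing rate $n^{-2j/(4j+1)}$ [14]. The loss in the exponent is caused by the Landau term.

### 2.3. Estimated mean and variance

Let $\bar G$ be the sample mean, let $\hat s^2=n^{-1}\sum_k(G_k-\bar G)^2$, and put $\hat G_k=(G_k-\bar G)/\hat s$. Let $\hat R_{n,d}$ be the statistic computed from the $\hat G_k$.

**Theorem 2.7.** *If $d\to\infty$, at any speed, then $d_{\mathcal K}(\hat R_{n,d},W_{n,d})\to0$.*

## 3. Preliminaries

We write $R=R_{n,d}$, $W=W_{n,d}$ and
$$\ell:=\log n,\qquad \sigma:=\sqrt{2\nu},\qquad \tau:=\sigma+\beta .$$
We may assume that $n$ is large. Constants never depend on $n$ or $d$. The variables $Z\sim\gamma$ and $\mathbf Z\sim\mathcal N_d(\mathbf0,\mathbf I_d)$ are independent of everything else. Since $L^2=2\ell+O(\log\ell)$ and $s_d$ decreases on $[0,\infty)$,
$$\nu\asymp\min\{d,\sqrt{d\ell}\},\qquad \beta\le\nu/L^2,\qquad \tau\asymp\sigma+\sqrt{d/\ell}.\tag{3.1}$$

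**The Landau variable.** The characteristic function of $\Lambda$ and its derivative are integrable. Hence $\Lambda$ has a density $f_\Lambda$ such that $f_\Lambda(x)$ and $xf_\Lambda(x)$ are bounded. As for every 1-stable law, $\mathbb P(|\Lambda|>x)\le C/x$.

It follows that $\sigma Z+\beta\Lambda$ has density at most $C/\tau$, and so does $W$ when $\nu\ge2$. Moreover, if $\beta'\ge0$ and $|\beta'-\beta|\le\varepsilon\tau$ with $\varepsilon\le1/4$, then
$$d_{\mathcal K}(\sigma Z+\beta'\Lambda,\sigma Z+\beta\Lambda)\le C\varepsilon\log(1/\varepsilon).\tag{3.2}$$
Indeed, for $\sigma\ge\beta$, conditioning on $\Lambda$ gives the bound $\mathbb E\min\{1,2\varepsilon|\Lambda|\}$. For $\sigma<\beta$, conditioning on $Z$ gives the bound $|\log(\beta'/\beta)|\sup_x|xf_\Lambda(x)|$.

**Sums of random vectors.** Let $\mathbf Y_k\in\mathbb R^d$ be i.i.d. and centred, with identity covariance. Raič [16, Thm 1.1] proved that, for every measurable convex set $A$,
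$$\Big|\mathbb P\Big(n^{-1/2}\sum_{k=1}^n\mathbf Y_k\in A\Big)-\mathbb P(\mathbf Z\in A)\Big|\le58\,d^{1/4}n^{-1/2}\,\mathbb E\|\mathbf Y_1\|^3.\tag{3.3}$$

Next, let $(\mathbf X_k,\mathbf X_k')$ be i.i.d. pairs with means $\boldsymbol\mu,\boldsymbol\mu'$ and covariances $\Sigma,\Sigma'$. For $U=n^{-1}\sum_{k\ne l}\langle\mathbf X_k,\mathbf X_l'\rangle$, Hoeffding's orthogonal decomposition gives
$$\mathbb EU=(n-1)\langle\boldsymbol\mu,\boldsymbol\mu'\rangle,\qquad \operatorname{Var}U\le2\operatorname{tr}(\Sigma\Sigma')+2n\big(\boldsymbol\mu'^\top\Sigma\boldsymbol\mu'+\boldsymbol\mu^\top\Sigma'\boldsymbol\mu\big).\tag{3.4}$$

**Hermite functions.** For a Borel set $A$, put
$$\rho:=\|\mathbf h\|^2\phi,\qquad \boldsymbol\mu_A:=\int_A\mathbf h\,d\gamma,\qquad \Gamma_A:=\int_A\mathbf h\mathbf h^\top d\gamma .$$
Orthonormality and Bessel's inequality give
$$0\preceq\Gamma_A\preceq\mathbf I_d,\qquad\operatorname{tr}\Gamma_A=\int_A\rho,\qquad\|\boldsymbol\mu_A\|^2\le\min\{\gamma(A),\gamma(A^c)\}.\tag{3.5}$$
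The functions $\psi_q=h_q\sqrt\phi$ satisfy Cramér's inequality $|\psi_q|\le1$ and the relation
$$2\psi_q'=\sqrt q\,\psi_{q-1}-\sqrt{q+1}\,\psi_{q+1}.\tag{3.6}$$

Let $\mathsf X$ be a Hermitian matrix of order $d+1$ with density proportional to $e^{-\operatorname{tr}\mathsf X^2/2}$. Its eigenvalues are determinantal with kernel $K(x,y)=\sum_{q=0}^d\psi_q(x)\psi_q(y)$, so their intensity is $\rho+\phi$ [1, Ch. 3]. We use three known facts.

* **(G1)** For every interval $A$, we have $|\int_A(\rho+\phi-s_{d+1})|\le C$. This is the optimal rate in the semicircle law, due to Götze and Tikhomirov [10].
* **(G2)** For smooth compactly supported $f$, the Gaussian Poincaré inequality gives
$$\tfrac12\iint(f(x)-f(y))^2K(x,y)^2\,dx\,dy=\operatorname{Var}\operatorname{tr}f(\mathsf X)\le\int f'(x)^2K(x,x)\,dx .$$
* **(G3)** By the Tracy–Widom theorem [1, Ch. 3], $\mathbb P(\lambda_{\max}(\mathsf X)>2\sqrt{d+1})$ has a positive limit as $d\to\infty$.

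**Lemma 3.1.** *For all $d\ge1$, the following statements hold.*

*(a) For every interval $A$, we have $|\int_A(\rho-s_d)|\le C$.*

*(b) We have $\|\rho-s_d\|_\infty\le Cd^{1/4}$. In particular, $\rho\le C\sqrt d$.*

*(c) For $I=[-a,a]$ with $a\ge2$, we have $0\le\operatorname{tr}(\Gamma_I-\Gamma_I^2)\le C\sqrt d$.*

*Proof.* Part (a) follows from (G1), since $\phi$ and $s_{d+1}-s_d$ are probability densities.

For (b), telescoping with (3.6) gives $\rho'=\psi_0\psi_1-\sqrt{d+1}\,\psi_d\psi_{d+1}$, so $|\rho'|\le C\sqrt d$. The function $s_d^2$ is also $C\sqrt d$-Lipschitz. On an interval of length $d^{-1/4}$, the function $\rho-s_d$ therefore oscillates by at most $Cd^{1/4}$. By (a), its average there is $O(d^{1/4})$.

For (c), let $\tilde\Gamma$ be the analogue of $\Gamma_I$ that includes $h_0$. Its rows have norm at most one, so
$$\operatorname{tr}(\Gamma_I-\Gamma_I^2)\le2+\operatorname{tr}(\tilde\Gamma-\tilde\Gamma^2)=2+\int_I\int_{I^c}K(x,y)^2\,dy\,dx .$$
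Since $\int K(x,y)^2dy=K(x,x)$, the region $a-1<|x|\le a$ contributes at most $C\sqrt d$. The rest contributes at most $C\sqrt d$ by (G2), applied to a function with $f=1$ on $[-a+1,a-1]$, $f=0$ off $I$ and $|f'|\le2$. ∎

## 4. Proofs

### 4.1. Proof of Theorem 2.1

Put $m:=\ell^{30}$, and define $0<a<L<b$ by $np(a)=m$ and $np(b)=1/m$. Let
$$I:=[-a,a],\qquad J:=\{x:a<|x|\le b\},\qquad M:=\#\{k:G_k\notin I\}.$$
The event $\mathcal E:=\{\max_k|G_k|\le b,\ M\le2m\}$ has probability at least $1-2/m$. We also set
$$\nu_I:=\int_I\rho,\qquad D:=\frac1n\sum_k\|\mathbf h(G_k)\|^2\mathbf 1_J(G_k),\qquad T:=\sum_k\frac{\mathbf 1_J(G_k)}{np(G_k)}.$$

For $x>0$, Mills' inequalities state that $-(\log p)'(x)=2\phi(x)/p(x)$ lies in $[x,x+1/x]$. Hence $2\phi(a)\ge am/n$, the length of $J$ is $O(\ell^{-1/2}\log\ell)$, and
$$|x^2-L^2|\le2\log m,\qquad \frac{2\phi(x)}{p(x)}=L\Big(1+O\Big(\frac{\log\ell}{\ell}\Big)\Big),\qquad x\in J.$$
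Now let $d\ge\ell/4$, so that $\sigma\asymp(d\ell)^{1/4}\ge c\sqrt\ell$. We have $|s_d(x)-s_d(L)|\le|x^2-L^2|^{1/2}$, so Lemma 3.1(b) gives
$$\rho(x)=s_d(L)+O(d^{1/4}),\qquad x\in J.\tag{4.1}$$
Multiplying by $p/\phi$, we obtain
$$\big|\,\|\mathbf h(x)\|^2p(x)-\beta\big|\le\delta:=C\tau\ell^{-3/4},\qquad x\in J.\tag{4.2}$$

The proof rests on three lemmas. The first identifies the contribution of the extreme observations.

**Lemma 4.1.** *If $d\ge\ell/4$, then $d_{\mathcal K}(\nu_I+D+\sigma Z,W)\le C\ell^{-1/2}$.*

*Proof.* The variables $np(G_k)$ are uniform on $(0,n)$. Those in $(0,m)$ form a point process within total variation distance $m^2/n$ of the Poisson process there. The latter has a point below $1/m$ with probability at most $1/m$. Also, $\Lambda-(\sum_{\Pi_j<m}\Pi_j^{-1}-\log m)$ is centred with variance $1/m$. By Chebyshev's inequality and the boundedness of $f_\Lambda$,
$$d_{\mathcal K}(T-\log m,\Lambda)\le C(m^{-1/3}+m^2/n)\le C/\ell.\tag{4.3}$$

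Put $\beta_\pm=(\beta\pm\delta)_+$. Since $\int_{a<|x|<L}\phi/p=\log m$, (4.2) and Lemma 3.1(a) give
$$\beta_-T\le D\le\beta_+T,\qquad \nu_I=\nu-\beta\log m+O(1+\delta\log m).\tag{4.4}$$
Up to $C/\ell$, the distribution function of $\nu_I+D+\sigma Z$ thus lies between those of two variables
$$\nu+y_\pm+\sigma Z+\beta_\pm\Lambda,\qquad |y_\pm|\le C(1+\delta\log m).$$
By (3.2) and the density bound, both are within $C(\tau^{-1}+\ell^{-3/4}\log\ell)\le C\ell^{-1/2}$ of $\nu+\sigma Z+\beta\Lambda$. Finally, $d_{\mathcal K}(\nu+\sigma Z,\chi^2(\nu))\le C/\sigma$ by the Berry–Esseen theorem. ∎

**Lemma 4.2.** *If $d\ge\ell/4$, then $\mathbb E[(R-\nu_I-D)^2;\mathcal E]\le C(\sigma^2+d/m)$.*

*Proof.* On $\mathcal E$ we have $R=D+D_I+U$. Here $D_I$ is defined as $D$ with $I$ in place of $J$, and $U$ is the sum in (3.4) with $\mathbf X_k=\mathbf X_k'=(\mathbf h\mathbf 1_{I\cup J})(G_k)$.

We have $n\|\boldsymbol\mu_{I\cup J}\|^2\le1/m$ and $\operatorname{tr}\Gamma_{I\cup J}\le Cb\sqrt d\le C\sigma^2$. Hence $\mathbb EU^2\le C\sigma^2$. Moreover, $\mathbb ED_I=\nu_I$ and
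$$\operatorname{Var}D_I\le\frac1n\int_I\frac{\rho^2}{\phi}\le\frac{Cda}{n\phi(a)}\le\frac{Cd}m.\qquad∎$$

For smaller $d$, the observations in $I$ also matter. Let $\mathcal F$ be the $\sigma$-field generated by the variables $G_k\mathbf 1_{I^c}(G_k)$, and note that $\mathcal E\in\mathcal F$. Put
$$\mathbf X_k^J:=(\mathbf h\mathbf 1_J)(G_k)-\boldsymbol\mu_J,\qquad \mathbf V_0:=n^{-1/2}\sum_k\mathbf X_k^J .$$

**Lemma 4.3.** *Let $d\le\ell^6$. There are an $\mathcal F$-measurable vector $\mathbf V$ and covariance matrix $\Sigma$ such that, on $\mathcal E$,*
$$\|\mathbf V-\mathbf V_0\|\le2m^{-1/2},\qquad\|\Sigma-\Gamma_I\|_{\rm op}\le Cm/n,$$
*and the conditional laws given $\mathcal F$ of $R$ and of $Q:=\|\Sigma^{1/2}\mathbf Z+\mathbf V\|^2$ are within $C\ell^{-3/2}$ in $d_{\mathcal K}$.*

*Proof.* Given $G_1\in I$, the vector $\mathbf h(G_1)$ has mean and (invertible) covariance
$$\bar{\boldsymbol\mu}=\frac{\boldsymbol\mu_I}{1-m/n},\qquad \Sigma_0=\frac{\Gamma_I}{1-m/n}-\bar{\boldsymbol\mu}\bar{\boldsymbol\mu}^\top .$$
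By (3.5), $\|\bar{\boldsymbol\mu}\|\le2\sqrt{m/n}$. Put $\Sigma=(1-M/n)\Sigma_0$, and define $\mathbf V$ by
$$\mathbf S_n=\mathbf V+n^{-1/2}\sum_{k:\,G_k\in I}(\mathbf h(G_k)-\bar{\boldsymbol\mu}).$$
On $\mathcal E$ we have $\mathbf V-\mathbf V_0=\sqrt n\,\boldsymbol\mu_{I\cup J}+n^{-1/2}(m-M)\bar{\boldsymbol\mu}$. The two norm bounds follow.

Given $\mathcal F$, the last sum has $n-M$ centred i.i.d. terms. Let $\mathbf Y(x)=\Sigma_0^{-1/2}(\mathbf h(x)-\bar{\boldsymbol\mu})$ be the standardised term. For a unit vector $\mathbf u$, the polynomial $f=\langle\mathbf u,\mathbf Y\rangle$ has degree at most $d$ and satisfies $\int_If^2d\gamma\le1$. Expanding it in the Legendre polynomials of $I$ gives
$$\sup_If^2\le\frac{(d+1)^2}{2a}\int_If^2dx\le\frac{(d+1)^2}{2a\phi(a)}\le\frac{(d+1)^2n}{m}.$$
Thus $\sup_I\|\mathbf Y\|\le(d+1)\sqrt{n/m}$, and the conditional third moment of $\|\mathbf Y\|$ is at most $d(d+1)\sqrt{n/m}$. Since ellipsoids are convex, (3.3) gives an error of at most $Cd^{9/4}m^{-1/2}\le C\ell^{-3/2}$. ∎

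*Proof of Theorem 2.1.* We prove the upper bound in three ranges of $d$, and then the lower bound.

**The range $d\le\ell/4$.** Here $W=\chi^2(d)$ and $8^{d/2}\le n^{1/3}$, so (1.1) suffices.

**The range $d\ge\ell^6$.** Here $\beta\asymp\sqrt{d/\ell}$, so $\sigma^2+d/m\le C\beta^2\ell^{-3/2}$. By Lemma 4.2 and Chebyshev's inequality,
$$\mathbb P\big(|R-(\nu_I+D+\sigma Z)|>\beta\ell^{-1/2}\big)\le C\ell^{-1/2}.$$
Since $W$ has density at most $C/\beta$, Lemma 4.1 gives the claim.

**The range $\ell/4\le d\le\ell^6$.** Put $U_J=n^{-1}\sum_{k\ne l}\langle\mathbf X_k^J,\mathbf X_l^J\rangle$. By (3.4) and (3.5),
$$\mathbb E\|\mathbf V_0\|^2\le\int_J\rho\le C\sqrt d,\qquad\mathbb EU_J^2\le2\int_J\rho\le C\sqrt d.\tag{4.5}$$
Expanding the diagonal terms of $\|\mathbf V_0\|^2$ gives
$$\mathbb E\big|\|\mathbf V_0\|^2-D-U_J\big|\le2\|\boldsymbol\mu_J\|+\|\boldsymbol\mu_J\|^2\le 3 .$$
Together with Lemma 4.3, this yields
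$$\mathbb E[\|\mathbf V\|^2;\mathcal E]\le C\sqrt d,\qquad\mathbb E\big[\big|\|\mathbf V\|^2-D-U_J\big|;\mathcal E\big]\le C.\tag{4.6}$$

Condition on $\mathcal F$ and work on $\mathcal E$. Lemmas 3.1 and 4.3 give $\operatorname{tr}\Sigma=\nu_I+O(1)$ and $\operatorname{tr}\Sigma^2=\nu+O(\sqrt d)$. In an eigenbasis of $\Sigma$, whose eigenvalues $\lambda_i$ lie in $[0,2]$,
$$Q=\operatorname{tr}\Sigma+\|\mathbf V\|^2+\sum_{i=1}^d\big(\lambda_i(Z_i^2-1)+2\sqrt{\lambda_i}\,V_iZ_i\big).$$
The last sum has variance $\sigma^2+O(\sqrt d+\|\mathbf V\|^2)$, and this variance is at least $\sigma^2/2$. The third absolute moments of its terms add up to at most $C(\sigma^2+\|\mathbf V\|^3)$. We apply the Berry–Esseen theorem, use $\min\{1,t^3\}\le t^2$, and replace the variance by $\sigma^2$. This gives
$$\Big|\mathbb P(Q\le x\mid\mathcal F)-\Phi\Big(\frac{x-\nu_I-\|\mathbf V\|^2}{\sigma}\Big)\Big|\le C\Big(\frac1\sigma+\frac{\sqrt d+\|\mathbf V\|^2}{\sigma^2}\Big).$$
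Since $\sqrt d/\sigma^2\asymp\ell^{-1/2}$, Lemma 4.3 and (4.6) imply that, uniformly in $x$,
$$\mathbb P(R\le x)=\mathbb E\,\Phi\Big(\frac{x-\nu_I-D-U_J}{\sigma}\Big)+O(\ell^{-1/2}).\tag{4.7}$$

It remains to remove $U_J$, which depends on the same observations as $D$. We claim that
$$|\mathbb E[U_Je^{itD}]|\le2\qquad\text{for all }t\in\mathbb R.\tag{4.8}$$
Let $\zeta=\exp\big(it\|\mathbf h(G_1)\|^2\mathbf 1_J(G_1)/n\big)$ and $z=\mathbb E\zeta$. By independence,
$$\mathbb E[U_Je^{itD}]=(n-1)z^{n-2}\sum_{q=1}^d\big(\mathbb E[h_q(G_1)\mathbf 1_J(G_1)(\zeta-z)]\big)^2 .$$
By Bessel's inequality, the sum has modulus at most $\mathbb E|\zeta-z|^2=1-|z|^2\le2(1-|z|)$. The number $(n-1)(1-|z|)|z|^{n-2}$ is a binomial probability, so (4.8) follows.

Since $\phi(y)=(2\pi)^{-1/2}\int e^{-ity}\phi(t)\,dt$, (4.8) gives $|\mathbb E[U_J\,\phi((x-\nu_I-D)/\sigma)]|\le1$. By Taylor's formula and (4.5), deleting $U_J$ in (4.7) therefore costs at most $1/\sigma+C\sqrt d/\sigma^2\le C\ell^{-1/2}$. What remains is $\mathbb P(\nu_I+D+\sigma Z\le x)$, and Lemma 4.1 completes the upper bound.

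**The lower bound.** Let $d=\lfloor L^2/4\rfloor$. Then $d\sim\ell/2$, $s_d(L)=0$, and $W$ has the law of $\|\mathbf Z\|^2$. By (4.1), $\int_J\rho=O(\ell^{-1/4}\log\ell)$, so $\mathbb E[\|\mathbf V\|^2;\mathcal E]\to0$. Put $Q':=\mathbf Z^\top\Gamma_{I^c}\mathbf Z\ge0$. By Lemma 4.3,
$$\mathbb E\big[\,\big|Q-(\|\mathbf Z\|^2-Q')\big|\,;\mathcal E\big]\to0 .$$
The distribution function $F(y)=\Phi((y-d)/\sqrt d)$ is $d^{-1/2}$-Lipschitz. Hence
$$d_{\mathcal K}(R,W)\ge\mathbb EF(W)-\mathbb EF(R)=\mathbb E\big[F(\|\mathbf Z\|^2)-F(\|\mathbf Z\|^2-Q')\big]+o(d^{-1/2}).\tag{4.9}$$
Since $a<2\sqrt{d+1}$, (G3) gives a constant $c_0>0$ with
$$\mathbb EQ'=\int_{I^c}\rho\ge\mathbb P\big(\lambda_{\max}(\mathsf X)>2\sqrt{d+1}\big)-m/n\ge c_0 .$$
We have $\mathbb E[Q'^2]\le3(\mathbb EQ')^2$, so the Paley–Zygmund inequality gives $\mathbb P(Q'\ge c_0/2)\ge1/12$. Also, $\mathbb P(|\|\mathbf Z\|^2-d|>7\sqrt d)\le2/49<1/24$. The non-negative integrand in (4.9) is therefore at least $cd^{-1/2}$ with probability at least $1/24$. This proves the lower bound. ∎

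### 4.2. Proofs of the results in Sections 2.1 and 2.2

*Proof of Corollary 2.3.* (a) By (3.1), $\beta=o(\sqrt d)$. Hence $(W-d)/\sqrt{2d}$ tends in law to $\gamma$ if and only if $d-\nu=o(\sqrt d)$. Since $s_d$ is concave on its support, $d-\nu\asymp(4d-L^2)_+^{3/2}/\sqrt d$. The condition is thus $(4d-L^2)_+=o(d^{2/3})$. This is equivalent to the stated one because $L^2=2\ell+O(\log\ell)$.

(b) If $\kappa=0$, then $\beta/\sigma\to0$ by (3.1). If $\kappa>0$, then $\nu\sim2L\sqrt d/\pi$ and $\beta\sim2\sqrt d/(\pi L)$. Hence $(\beta/\sigma)^4\sim d/(\pi^2L^6)\to\kappa/(8\pi^2)$. Now apply Theorem 2.1.

(c) Here $\sigma=o(\beta)$ and $d/m=o(\beta^2)$. Since $\mathbb ET=2\log m$, Lemma 4.2 and (4.4) give
$$(R-\nu)/\beta=T-\log m+o_{\mathbb P}(1).$$
The sum $n^{-1}\sum_k\mathbf 1_I(G_k)/p(G_k)$ has mean $\log(n/m)$ and variance at most $1/m$. This proves the identity, and (4.3) gives the limit. ∎

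*Proof of Theorem 2.4.* We have $w=\nu+O(\tau)$, so $w\sim\nu$ when $d\to\infty$. By (3.1), $\nu=o(n)$ if and only if $d\ell=o(n^2)$.

*Sufficiency.* Let $\mathcal U$ be a weakly closed neighbourhood of $P$ that does not contain $\gamma$. There are $q_0$ and $\varepsilon>0$ such that
$$\sum_{q=1}^{q_0}\Big(\int h_q\,dP'\Big)^2\ge\varepsilon\qquad\text{for all finitely supported }P'\in\mathcal U.$$
Otherwise, all moments of some sequence in $\mathcal U$ would converge to those of $\gamma$, and that sequence would converge weakly to $\gamma$. Almost surely, the empirical law eventually lies in $\mathcal U$. Hence eventually $R\ge\varepsilon n>w$.

*Necessity.* Suppose that $d$ is constant along a subsequence. Let $P$ be the Gauss–Hermite quadrature law with $d+1$ nodes, which matches the first $2d+1$ moments of $\gamma$. By the central limit theorem, the power tends to $\alpha$ along the subsequence.

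Suppose instead that $\nu\ge\varepsilon n$ along a subsequence. Let $P$ be $\gamma$ conditioned on $[-B,B]$. By (3.5) and Lemma 3.1(b),
$$\mathbb E_PR=(n-1)\|\mathbb E_P\mathbf h\|^2+\mathbb E_P\|\mathbf h\|^2\le\frac{np(B)}{(1-p(B))^2}+C_B\sqrt d .$$
Since $\sqrt d=o(\nu)$, Markov's inequality shows that, for a large fixed $B$, the power is eventually below $\alpha/2$ along the subsequence. ∎

The remaining proofs use a coupling. We write $R(y)$ for the statistic computed from $y\in\mathbb R^n$. Constants may now depend on $B$.

**Lemma 4.4.** *Let $d\to\infty$ and $g\in\mathcal G$. Obtain $Y$ from $G=(G_1,\dots,G_n)$ by replacing each $G_k\in[-B,B]$ with an independent draw from $(1+g)\,d\gamma$ conditioned on $[-B,B]$. Then $Y$ has law $\mathbb P_g$ and, uniformly in $g$,*
$$R(Y)=R(G)+\Delta(g)+o_{\mathbb P}(\tau)+O_{\mathbb P}(\sqrt n\,\|\boldsymbol\theta\|).$$

*Proof.* The law of $Y$ is $\mathbb P_g$ because both laws give the same mass to $[-B,B]$ and agree outside it. By Lemma 3.1(b), the difference of the diagonal parts of $R(Y)$ and $R(G)$ has variance at most $Cd/n$ and mean
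$$\int\rho g\,dx=\frac{\sqrt d}\pi\int g\,dx+O(d^{1/4}).$$

Put $\boldsymbol\xi_k=\mathbf h(Y_k)-\mathbf h(G_k)$ and $\mathbf X_k=(\mathbf h\mathbf 1_{I\cup J})(G_k)$. On $\mathcal E$, the difference of the off-diagonal parts equals
$$\frac1n\sum_{k\ne l}\langle\boldsymbol\xi_k,2\mathbf X_l+\boldsymbol\xi_l\rangle .$$
We have $\mathbb E\boldsymbol\xi_1=\boldsymbol\theta$ and $\mathbb E\boldsymbol\xi_1\boldsymbol\xi_1^\top\preceq6\Gamma_{[-B,B]}$, a matrix with trace at most $C\sqrt d$. We also have $n\|\mathbb E\mathbf X_1\|^2\le1$ and $\operatorname{Cov}\mathbf X_1\preceq\mathbf I_d$. By (3.4), the displayed sum has mean $n\|\boldsymbol\theta\|^2+O(1+\sqrt n\|\boldsymbol\theta\|)$ and variance at most $C(\sqrt d+n\|\boldsymbol\theta\|^2)$. Finally, $d^{1/4}+\sqrt{d/n}=o(\tau)$ by (3.1). ∎

*Proof of Theorem 2.5.* Take any sequence $g_n\in\mathcal G$. After passing to a subsequence, either $\sqrt n\|\boldsymbol\theta\|=o(\tau)$ or $\sqrt n\|\boldsymbol\theta\|\ge\varepsilon\tau$ for some $\varepsilon>0$.

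In the first case, the claim follows from Lemma 4.4, Theorem 2.1 and the bound $C/\tau$ on the density of $W$. In the second case, $\sqrt d=o(\tau^2)$ gives $\Delta(g_n)\sim n\|\boldsymbol\theta\|^2$. This is of larger order than $\tau+\sqrt n\|\boldsymbol\theta\|$, so both probabilities tend to one. ∎

*Proof of Corollary 2.6.* Write $\|g\|$ for the norm in $L^2(\gamma)$.

(a) Let $\hat g_q=\int h_qg\,d\gamma$. Since $\sum_qq(q-1)\cdots(q-j+1)\hat g_q^2=\|g^{(j)}\|^2\le1$,
$$\|g\|^2-\|\boldsymbol\theta\|^2\le C_jd^{-j}\le C_j(r_n^*)^2 .$$
Also, $|\int g\,dx|\le C\|g\|$ and $\sqrt d=o(nr_n^*)$. For large $n$, we thus have $\Delta(g)\ge nr_n^2/2$ on $\mathcal G_j(r_n)$. Since $\tau\asymp\sqrt{d/\ell}\asymp n(r_n^*)^2$, Theorem 2.5 gives the claim.

(b) Fix a smooth even function $v$ supported in $[-1,1]$ with $\int v^2=4$. Let
$$g_n(x)=r_n\,v(x)\sin(\omega x)/\sqrt{\phi(x)},\qquad\omega=c_jr_n^{-1/j}.$$
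For small $c_j$ and large $n$, we have $g_n\in\mathcal G_j(r_n)$ and $\|g_n\|\le2r_n$. Since $g_n$ is odd, $\Delta(g_n)=n\|\boldsymbol\theta\|^2$.

Let $\mathbf u$ be a unit vector and $f=\sum_{q=1}^du_q\psi_q$. By (3.6), $\|f'\|_{L^2(dx)}\le\sqrt{d+1}$. Integration by parts gives
$$|\langle\mathbf u,\boldsymbol\theta\rangle|=r_n\Big|\int fv\sin(\omega x)\,dx\Big|\le Cr_n\sqrt d/\omega .$$
Hence $\|\boldsymbol\theta\|^2\le Cr_n^2\min\{1,d/\omega^2\}\le Cr_n^2\sqrt d/\omega$. By (3.1),
$$\Delta(g_n)/\tau\le Cn\sqrt\ell\,r_n^2/\omega\le C_j(r_n/r_n^*)^{2+1/j}\to0 .$$
By Theorem 2.5, the power tends to $\alpha$. ∎

### 4.3. Proof of Theorem 2.7

For large $d$, a Taylor expansion in $(\bar G,\hat s)$ is not available. Instead, we view $\hat G$ as a conditioned sample, in the spirit of Diaconis and Freedman [7].

*Step 1: a density formula.* Let $\mathbf S'$ consist of the first two coordinates of $\mathbf S_n$. It is a function of $(\bar G,\hat s)$, and $\mathbf S'\to\mathbf 0$ forces $(\bar G,\hat s)\to(0,1)$. The vector $\hat G$ is independent of $(\bar G,\hat s)$. For fixed $n$, the law of $G$ given $\|\mathbf S'\|<\varepsilon$ therefore converges weakly to that of $\hat G$ as $\varepsilon\downarrow0$.

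Fix $B\ge1$. The characteristic function of $(G_1,G_1^2)$ is $O(\|\mathbf t\|^{-1/2})$ by direct calculation. By van der Corput's lemma, the same holds after conditioning on $|G_1|\le B$. Both characteristic functions thus lie in $L^5(\mathbb R^2)$. By the local limit theorem [5, Thm 19.1], the centred and normalised sums of many copies have continuous densities, which converge uniformly to the Gaussian density. In particular, the density $f$ of $\mathbf S'$ satisfies $f(\mathbf 0)\to1/(2\pi)$.

Let $\mathcal C$ be one of the following maps on $\mathbb R^n$:

1. the projection onto the coordinates in a set $N$ with $|N|\le3n/4$;
2. the censoring map $y\mapsto(y_k\mathbf 1_{\{|y_k|>B\}})_k$, where we only consider outcomes with at least $n/2$ zeros.

Given $\mathcal C(G)=y$, the vector $\mathbf S'$ is a constant plus $n^{-1/2}$ times a sum of at least $n/4$ i.i.d. vectors. It therefore has a continuous density $f(\cdot\mid y)$, bounded uniformly in $y$ and in large $n$.

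Since $\mathbb P(|\hat G_k|=B)=0$, both $\mathcal C$ and the number of censored coordinates are almost surely continuous at $\hat G$. Apply Bayes' formula to the event $\{\|\mathbf S'\|<\varepsilon\}$ and let $\varepsilon\downarrow0$. By dominated convergence, on the outcomes considered, the law of $\mathcal C(\hat G)$ has density
$$y\mapsto f(\mathbf 0\mid y)/f(\mathbf 0)\tag{4.10}$$
with respect to the law of $\mathcal C(G)$. For the first map, this density is bounded by an absolute constant.

*Step 2: the observations outside $[-B,B]$.* Let $\mathcal C$ be the censoring map, and put
$$\boldsymbol\eta=\mathbb E[\mathbf S'\mid\mathcal C(G)],\qquad\Sigma_B=(1-p(B))\operatorname{Cov}\big((h_1,h_2)(G_1)\,\big|\,|G_1|\le B\big).$$
The proportion of zeros tends to $1-p(B)>1/2$ in probability. By the local limit theorem, $f(\mathbf 0\mid\mathcal C(G))$ differs by $o_{\mathbb P}(1)$ from the $\mathcal N_2(\mathbf 0,\Sigma_B)$ density at $\boldsymbol\eta$. Moreover, $\mathbb E\|\boldsymbol\eta\|^2=\operatorname{tr}(\mathbf I_2-\Sigma_B)$, and $\Sigma_B\to\mathbf I_2$ as $B\to\infty$.

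Hence (4.10), evaluated at $\mathcal C(G)$, tends to one in probability when first $n\to\infty$ and then $B\to\infty$. By Scheffé's argument,
$$\lim_{B\to\infty}\limsup_{n\to\infty}d_{\rm TV}\big(\mathcal C(\hat G),\mathcal C(G)\big)=0.\tag{4.11}$$

For $y\in\mathbb R^n$, obtain $y^*$ by redrawing each coordinate in $[-B,B]$ independently from $\gamma$ conditioned on $[-B,B]$. The law of $y^*$ depends only on $\mathcal C(y)$, and $G^*$ has the law of $G$. Thus (4.11) also holds for $d_{\rm TV}(\hat G^*,G)$.

*Step 3: the observations inside $[-B,B]$.* Split $\{1,\dots,n\}$ into three sets $N_1,N_2,N_3$ of nearly equal size. Put $R_N(y)=n^{-1}\|\sum_{k\in N}\mathbf h(y_k)\|^2$. Then
$$R=\sum_{i<j}R_{N_i\cup N_j}-\sum_iR_{N_i}.$$
For each of these six sets $N$, apply Lemma 4.4 with $g=0$ and sample size $|N|$. By (3.1), this change of sample size alters $\tau$ only by a bounded factor. Hence $R_N(G^*)-R_N(G)=o_{\mathbb P}(\tau)$.

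The bounded density from Step 1 transfers each of these six statements from $G$ to $\hat G$. It follows that $R(\hat G)=R(\hat G^*)+o_{\mathbb P}(\tau)$ for every fixed $B$. By Theorem 2.1 and the bound on the density of $W$,
$$\limsup_{n\to\infty}d_{\mathcal K}(\hat R_{n,d},W)\le\limsup_{n\to\infty}d_{\rm TV}(\hat G^*,G).$$
Letting $B\to\infty$ completes the proof. ∎
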